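# A Short Proof that Reasoning in $\mu\mathcal{ALCQ}$ is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The description logic $\mu\mathcal{ALCQ}$ combines qualified number restrictions with arbitrarily nested least and greatest fixpoints. De Giacomo and Lenzerini showed that concept satisfiability, TBox satisfiability and logical implication in this logic are EXPTIME-complete, by a reduction that ultimately rests on automata over infinite trees. We give a short direct proof of their theorem, which also covers numbers coded in binary. It uses no automata, parity games or tree models. We describe individuals by labels that carry ordinals, and show, by choosing lexicographically least representatives, that these ordinals can be replaced by integers of polynomial length. Reasoning then amounts to deleting the labels that lack suitable successors. The only results assumed are the elementary properties of monotonic operators and, for hardness, the characterization of EXPTIME by alternating machines.

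## 1. Introduction

Many classes of interest in Knowledge Representation are defined recursively. Some, such as finite lists, call for a least fixpoint, while others, such as streams, call for a greatest one. The logic $\mu\mathcal{ALCQ}$ offers both, together with constructs for counting role fillers. The main theorem about it states that its three basic reasoning tasks are EXPTIME-complete (De Giacomo & Lenzerini, 1997, Theorem 9).

Without fixpoints, such an upper bound has an easy proof. One writes down all locally consistent descriptions of an individual, and repeatedly deletes those for which no suitable successors remain (Pratt, 1979). With least fixpoints this is unsound, because the surviving descriptions may postpone the base case of an induction forever. The usual remedy is to track the unfoldings of fixpoints with an automaton on infinite words, determinize it, and solve the resulting game or tree automaton.

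In this paper we keep the easy algorithm. It is well known that soundness is restored if each description carries ordinals that decrease when a least fixpoint is unfolded (Kozen, 1988; Streett & Emerson, 1989). What the algorithm needs is an exponential bound on these ordinals, and our contribution is a direct proof of such a bound. We list the ordinals of a description in order of age and, among all descriptions and lists with the same order pattern, keep the one whose list is lexicographically least. One short argument about a closed walk (Lemma 4) shows that this is safe. It takes the place of both determinization and the solution of games.

Section 2 fixes the notation. Section 3 expresses satisfiability by local conditions on ordinals, and Section 4 makes the ordinals small. Section 5 derives the upper and the lower bound. Section 6 compares the proof with earlier ones and identifies the ideas it borrows.

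## 2. Preliminaries

We recall the logic, bring the reasoning tasks into a common form, and state the facts on fixpoints that we need.

### 2.1 The Description Logic $\mu\mathcal{ALCQ}$

Concepts are built from atomic concepts $A$, roles $R$, variables $X$ and natural numbers $n$:

$$C ::= A \mid X \mid \top \mid \bot \mid \neg C \mid C_1 \sqcap C_2 \mid C_1 \sqcup C_2 \mid (\geq n\,R.C) \mid (\leq n\,R.C) \mid \mu X.C \mid \nu X.C.$$

We read $\exists R.C$ as $(\geq 1\,R.C)$ and $\forall R.C$ as $(\leq 0\,R.\neg C)$. In $\mu X.C$ and $\nu X.C$, each free occurrence of $X$ in $C$ must lie under an even number of negations, where $\leq$ counts as a negation.

An interpretation $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$, and assigns subsets of it to atomic concepts and binary relations on it to roles. A valuation $\rho$ assigns subsets to variables. The extension $C^{\mathcal I}_\rho$ is defined as usual for the Boolean constructs. The concept $(\geq n\,R.C)$ denotes the individuals with at least $n$ $R$-successors in $C^{\mathcal I}_\rho$, and $(\leq n\,R.C)$ those with at most $n$. The concepts $\mu X.C$ and $\nu X.C$ denote the least and the greatest fixpoint of the monotonic operator $\mathcal E\mapsto C^{\mathcal I}_{\rho[X/\mathcal E]}$. For closed concepts we omit $\rho$.

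A concept is *satisfiable* if its extension is nonempty for some $\mathcal I$ and $\rho$. A *TBox* $\mathcal K$ is a finite set of inclusions $C\sqsubseteq D$ between closed concepts. Its *models* are the interpretations with $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all these inclusions, and it is *satisfiable* if it has one. The *logical implication* $\mathcal K\models C\sqsubseteq D$ holds if $C^{\mathcal I}_\rho\subseteq D^{\mathcal I}_\rho$ for all models $\mathcal I$ of $\mathcal K$ and all $\rho$. In these three tasks free variables can be replaced by new atomic concepts, so we take the input to be closed.

### 2.2 A Common Form for the Reasoning Tasks

Call a pair $(G,H)$ of closed concepts *satisfiable* if $G^{\mathcal I}=\Delta^{\mathcal I}$ and $H^{\mathcal I}\neq\emptyset$ for some $\mathcal I$. Let $C_{\mathcal K}$ be the conjunction of $\neg C\sqcup D$ over the inclusions $C\sqsubseteq D$ of $\mathcal K$. Then:

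- $C$ is satisfiable iff $(\top,C)$ is;
- $\mathcal K$ is satisfiable iff $(C_{\mathcal K},\top)$ is;
- $\mathcal K\models C\sqsubseteq D$ iff $(C_{\mathcal K},C\sqcap\neg D)$ is not satisfiable.

From now on we fix a pair $(G,H)$. We write every at-most restriction as $(\leq n\,R.\neg D)$ and regard this as a single monotonic construct applied to $D$, meaning "all but at most $n$ $R$-successors are in $D$". All other negations are pushed down to atomic concepts, in polynomial time.[^1]

Rename variables so that each is bound only once, and enumerate the fixpoint subconcepts from left to right as

$$\sigma_1X_1.B_1,\ \ldots,\ \sigma_dX_d.B_d\qquad(\sigma_i\in\{\mu,\nu\}).$$

The free variables of $B_i$ are then among $X_1,\ldots,X_i$, and the variables bound inside $B_i$ have index greater than $i$. By conjoining $\nu X.X$ to $H$ we may assume $d\geq1$. Let $\mathit{Sub}$ consist of the subconcepts of $G$ and $H$ and the variables $X_i$, and put $m=|\mathit{Sub}|$.

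[^1]: Use the De Morgan laws, $\neg(\leq n\,R.C)=(\geq n+1\,R.C)$, $\neg(\geq n+1\,R.C)=(\leq n\,R.C)$, $\neg(\geq 0\,R.C)=\bot$, and $\neg\mu X.C=\nu X.\neg C[X/\neg X]$ with its dual. By the condition on bound variables, no variable remains negated.

### 2.3 Fixpoints

For a monotonic operator $F$ on the subsets of a set, and an ordinal $\alpha$, define $F^\alpha=\bigcup_{\beta<\alpha}F(F^\beta)$. The following facts are standard (Tarski, 1955; Cousot & Cousot, 1979).

**Theorem 1** *$F$ has a least fixpoint, which is the union of the sets $F(F^\beta)$ over all ordinals $\beta$. It also has a greatest fixpoint, which contains every $\mathcal E$ such that $\mathcal E\subseteq F(\mathcal E)$.*

## 3. Fixpoints as Local Conditions

Consider the concept $\mu X.(\mathit{empty}\sqcup\exists \mathit{succ}.X)$. To certify that an individual belongs to it, we can record a bound on its distance from $\mathit{empty}$ and check locally that the bound decreases along some $\mathit{succ}$-link. For nested fixpoints we record one ordinal for each variable.

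A *rank* is a $d$-tuple of ordinals. For $0\leq i\leq d$, we write $b\leq_i a$ and $b<_i a$ for the lexicographic comparison of the first $i$ components of two ranks. We abbreviate $\leq_d$ to $\leq$, which is a well-order. Note that $b\leq_j a$ implies $b\leq_i a$ when $i\leq j$, and that $\leq_0$ holds between any two ranks. The extra symbol $\infty$ means "not asserted", and $\infty\leq_i a$ and $\infty<_i a$ are always false.

A *label* is a map $\lambda$ that assigns a rank or $\infty$ to each member of $\mathit{Sub}$, such that $\lambda(G)\neq\infty$ and, whenever $\lambda(C)$ is a rank $a$:

- **(L1)** $C$ is not $\bot$, and if $C=\neg A$ then $\lambda(A)=\infty$.
- **(L2)** If $C=C_1\sqcap C_2$, then $\lambda(C_k)\leq a$ for both $k$. If $C=C_1\sqcup C_2$, this holds for at least one $k$.
- **(L3)** If $C=\sigma_iX_i.B_i$, then $\lambda(B_i)\leq_{i-1}a$.
- **(L4)** If $C=X_i$, then $\lambda(B_i)\leq_i a$. If moreover $\sigma_i=\mu$, then $\lambda(B_i)<_i a$.

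An *$R$-support* of $\lambda$ is a finite sequence of labels $\kappa_1,\ldots,\kappa_r$, possibly empty or with repetitions, such that, whenever $\lambda(C)$ is a rank $a$:

- **(S1)** If $C=(\geq n\,R.D)$, then $\kappa_j(D)\leq a$ for at least $n$ indices $j$.
- **(S2)** If $C=(\leq n\,R.\neg D)$, then $\kappa_j(D)\leq a$ for all but at most $n$ indices $j$.

A *certificate* is a set $S$ of labels such that $\lambda(H)\neq\infty$ for some $\lambda\in S$, and every member of $S$ has, for every role $R$, an $R$-support consisting of members of $S$.

The next two lemmas adapt the annotations of Kozen (1988) and the signatures of Streett and Emerson (1989) to number restrictions.

**Lemma 2** *If $(G,H)$ is satisfiable, then there is a certificate.*

**Proof** Let $\mathcal I$ satisfy $(G,H)$. For each rank $a$ we define $\rho_a(X_i)$ by recursion on $i$. Let $F_{a,i}$ be the operator $\mathcal E\mapsto(B_i)^{\mathcal I}_{\rho_a[X_i/\mathcal E]}$, which depends only on $a_1,\ldots,a_{i-1}$. Let $\rho_a(X_i)$ be $F_{a,i}^{\,a_i}$ if $\sigma_i=\mu$, and the greatest fixpoint of $F_{a,i}$ if $\sigma_i=\nu$. Write $C^a$ for $C^{\mathcal I}_{\rho_a}$. For an individual $s$, let $\lambda_s(C)$ be the least $a$ with $s\in C^a$, or $\infty$ if there is none.

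We check that $\lambda_s$ is a label. Clearly $\lambda_s(G)\neq\infty$, and (L1) and (L2) hold. For (L3) and (L4), let $s\in C^a$, where $C$ is $\sigma_iX_i.B_i$ or $X_i$.

- If $\sigma_i=\nu$, then $C^a=B_i^a$, so $\lambda_s(B_i)\leq a$.
- If $\sigma_i=\mu$, then $s\in F_{a,i}(F_{a,i}^{\,\beta})$ for some $\beta$, and we can take $\beta<a_i$ when $C=X_i$. This set is $B_i^b$, where $b$ is $a$ with its $i$-th component replaced by $\beta$. Hence $\lambda_s(B_i)\leq b$, which gives both conditions.

The labels $\lambda_t$, indexed by the $R$-successors $t$ of $s$, satisfy (S1) and (S2) for $\lambda_s$, because $t\in D^a$ implies $\lambda_t(D)\leq a$. To make this family finite, choose $n$ witnesses for each instance of (S1) and discard all other successors. This cannot violate (S2). Since $H^{\mathcal I}\neq\emptyset$, the labels $\lambda_s$ form a certificate. □

**Lemma 3** *If there is a certificate, then $(G,H)$ is satisfiable.*

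**Proof** Given a certificate $S$, let $\Delta^{\mathcal I}=S\times\mathbb N$, and put $(\lambda,k)$ in $A^{\mathcal I}$ iff $\lambda(A)\neq\infty$. For each $\lambda$ and $R$ choose an $R$-support $\kappa_1,\ldots,\kappa_r$ in $S$, and let the $R$-successors of every $(\lambda,k)$ be $(\kappa_1,1),\ldots,(\kappa_r,r)$. Define

$$[C]_{i,a}=\{(\lambda,k)\mid\lambda(C)\leq_i a\}.$$

We prove the following by induction on $C\in\mathit{Sub}$, for all $i$, $a$ and $\rho$:

> If the variables bound in $C$ have index greater than $i$, and $[X]_{i,a}\subseteq\rho(X)$ for each $X$ free in $C$, then $[C]_{i,a}\subseteq C^{\mathcal I}_\rho$.

For $i=0$ this yields $G^{\mathcal I}=\Delta^{\mathcal I}$ and $H^{\mathcal I}\neq\emptyset$, as required.

The cases $\top,\bot,A,\neg A,X$ are immediate. The cases of $\sqcap$, $\sqcup$ and number restrictions follow from (L2), (S1) and (S2), since $b\leq c\leq_i a$ implies $b\leq_i a$. There remains $C=\sigma_jX_j.B_j$ with $j>i$. Put $\mathcal E=[B_j]_{i,a}$. By (L3) and (L4), $\mathcal E$ contains both $[C]_{i,a}$ and $[X_j]_{i,a}$. It suffices to show that $\mathcal E$ is contained in $M=C^{\mathcal I}_\rho$.

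If $\sigma_j=\nu$, the induction hypothesis gives $\mathcal E\subseteq(B_j)^{\mathcal I}_{\rho[X_j/\mathcal E]}$, and Theorem 1 applies.

If $\sigma_j=\mu$, suppose that $\mathcal E\not\subseteq M$, and choose $s=(\lambda,k)\in\mathcal E\setminus M$ with $c=\lambda(B_j)$ least. Since $c\leq_i a$, we have $[D]_{j,c}\subseteq[D]_{i,a}$ for every $D$. Thus each member of $[X_j]_{j,c}$ lies in $\mathcal E$, and by (L4) it gives $B_j$ a rank smaller than $c$. By the choice of $c$ it follows that $[X_j]_{j,c}\subseteq M$. The induction hypothesis for $j$, $c$ and $\rho[X_j/M]$ now gives

$$s\in[B_j]_{j,c}\subseteq(B_j)^{\mathcal I}_{\rho[X_j/M]}=M,$$

a contradiction. □

## 4. Bounding the Ranks

Put $w=md$ and $N=(w+1)^{2w}$. We show that any certificate $S$ can be turned into one that uses only the integers $1,\ldots,N$.

### 4.1 Least Representatives

Let $V(\lambda)$ be the set of ordinals occurring in a label $\lambda$, so that $|V(\lambda)|\leq w$. If $f$ is a strictly increasing map from $V(\lambda)$ to the ordinals, then applying $f$ to every ordinal in $\lambda$ gives another label, written $f\lambda$.

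A *record* is a pair $(\lambda,\ell)$, where $\lambda\in S$ and $\ell$ lists $V(\lambda)$ without repetitions, in any order. Two records are *similar* if they have the form $(\lambda,\ell)$ and $(f\lambda,f\ell)$ for a strictly increasing $f$. Within a similarity class the list determines the record. The record with the lexicographically least list is called the *leader* of the class.

To count the classes, rename the ordinals of a record as $1,2,\ldots$ in increasing order. This leaves at most $(w^d+1)^m\leq(w+1)^w$ labels, each with at most $w!$ lists. Hence there are at most $w!\,(w+1)^w$ leaders.

Given a leader $u=(\lambda,\ell)$ and any $\kappa\in S$, we obtain a leader $u\cdot\kappa$ in two steps.

1. *Rounding.* Replace each entry of $\ell$ by the largest element of $V(\kappa)$ that does not exceed it. Delete the entry if there is no such element, or if the result repeats an earlier one. Then append the missing elements of $V(\kappa)$ in increasing order. This gives a record $(\kappa,\ell')$.
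2. *Exchange.* Let $u\cdot\kappa=(f\kappa,f\ell')$ be the leader similar to $(\kappa,\ell')$. We denote this map $f$ by $f_{u,\kappa}$.

For example, if $\ell=(5,2,9,7)$ and $V(\kappa)=\{3,4,6\}$, rounding gives $(4,6,3)$. The exchange might turn this into $(1,100,0)$. So an exchange can raise an ordinal, and we must show that it cannot undo a descent over and over.

To this end we form a directed graph, in which parallel edges are allowed. Its vertices are the pairs $(u,x)$, where $u$ is a leader and $x$ is an entry of its list. There are at most $w\cdot w!\,(w+1)^w\leq N$ of them. For each vertex $(u,x)$, each $\kappa\in S$, and each $y\in V(\kappa)$ with $y\leq x$, there is an edge

$$(u,x)\longrightarrow(u\cdot\kappa,\ f_{u,\kappa}(y)).$$

The edge is *strict* if $y<x$.

**Lemma 4** *No closed walk contains a strict edge.*

**Proof** Suppose that one does, and repeat it periodically, starting with a strict edge. Let edge number $t\geq0$ leave $(u_t,x_t)$ and be given by $\kappa_t$ and $y_t$. Write $\ell_t$ for the list of $u_t$ and $f_t$ for $f_{u_t,\kappa_t}$. Thus

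$$y_0<x_0,\qquad y_t\leq x_t,\qquad x_{t+1}=f_t(y_t).$$

Call an ordinal $\gamma$ *stable* if $\gamma\in V(\kappa_t)$ and $f_t(\gamma)=\gamma$ for all $t$. Let $\beta$ be the least stable ordinal greater than $y_0$. If there is none, let $\beta=\infty$, regarded as greater than all ordinals. In either case each $f_t$ sends ordinals below $\beta$ to ordinals below $\beta$. Hence $x_t<\beta$ for all $t\geq1$ by induction, and for $t=0$ by periodicity.

Let $p_t$ be the first position of $\ell_t$ whose entry lies in the interval $[x_t,\beta)$. It exists because $x_t$ occurs in $\ell_t$. Since $y_t\in V(\kappa_t)$ and $y_t\leq x_t$, this entry is rounded to some $z\in[y_t,\beta)$. In the rounded list, $z$ stands at a position at most $p_t$, and at a smaller position if any of the first $p_t$ entries is deleted. The exchange replaces $z$ by $f_t(z)\in[x_{t+1},\beta)$. So $p_{t+1}\leq p_t$. By periodicity $p_t$ is a constant $p$, and none of the first $p$ entries is ever deleted.

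Consequently rounding never increases the prefix of length $p$ in the lexicographic order. Neither does the exchange, by the definition of a leader. By periodicity again, neither step ever changes this prefix. Its last entry $\gamma$ is therefore stable. But $y_0<x_0\leq\gamma<\beta$, contrary to the choice of $\beta$. □

### 4.2 Replacing Ordinals by Integers

The graph now tells us how to renumber the ordinals of each leader.

**Theorem 5** *$(G,H)$ is satisfiable iff there is a certificate all of whose ordinals lie in $\{1,\ldots,N\}$.*

**Proof** The if part is Lemma 3. For the converse, take a certificate $S$ from Lemma 2 and form the graph above. Let $h_u(x)\in\{1,\ldots,N\}$ be the number of vertices reachable from $(u,x)$, including itself. This number cannot increase along an edge, and by Lemma 4 it decreases along a strict edge.

Fix a leader $u=(\lambda,\ell)$ and $\kappa\in S$, and put $g=h_{u\cdot\kappa}\circ f_{u,\kappa}$. For all $x\in V(\lambda)$ and $y\in V(\kappa)$ we then have

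$$y\leq x\ \text{ implies }\ g(y)\leq h_u(x),\qquad\quad y<x\ \text{ implies }\ g(y)<h_u(x).\tag{1}$$

When $\kappa=\lambda$, rounding and exchange change nothing, so $g=h_u$. Thus $h_u$ is strictly increasing, and $\lambda_u=h_u\lambda$ is a label. We claim that the labels $\lambda_u$, for all leaders $u$, form a certificate.

For arbitrary $\kappa\in S$ we have $\lambda_{u\cdot\kappa}=g\kappa$. Moreover, whenever $\lambda(C)$ is a rank,

$$\kappa(D)\leq\lambda(C)\quad\text{implies}\quad\lambda_{u\cdot\kappa}(D)\leq\lambda_u(C).\tag{2}$$

Indeed, if the two ranks on the left are equal, (1) gives $\leq$ in every component on the right. If they first differ in component $i$, it gives $\leq$ in the earlier components and $<$ in component $i$.

By (2), if $\kappa_1,\ldots,\kappa_r$ is an $R$-support of $\lambda$ in $S$, then $\lambda_{u\cdot\kappa_1},\ldots,\lambda_{u\cdot\kappa_r}$ is an $R$-support of $\lambda_u$. Finally, some record has a label that gives $H$ a rank, and the leader $u$ of its class has $\lambda_u(H)\neq\infty$. □

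## 5. The Complexity of Reasoning

We first turn Theorem 5 into an algorithm, and then show that exponential time is needed.

### 5.1 Reasoning by Elimination

The algorithm makes no use of records or leaders:

> Start with the set $S$ of all labels whose ordinals lie in $\{1,\ldots,N\}$. While some $\lambda\in S$ has no $R$-support in $S$, for some role $R$ of the input, delete $\lambda$. Accept iff some remaining label gives $H$ a rank.

**Theorem 6** *This algorithm decides the satisfiability of $(G,H)$ in deterministic exponential time, even if numbers are coded in binary.*

**Proof** If the algorithm accepts, the remaining labels form a certificate. Conversely, if the initial set contains a certificate, none of its members can be the first to be deleted, so the algorithm accepts. Correctness follows from Theorem 5.

The initial set is found by checking $L=(N^d+1)^m=2^{O(m^4\log m)}$ maps, and at most $L$ deletions take place. It remains to test whether $\lambda$ has an $R$-support in $S$.

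Keep one counter for each instance of (S1), counting the $j$ with $\kappa_j(D)\leq a$, and one for each instance of (S2), counting the $j$ for which this fails. Stop each counter at $n_{\max}+1$, where $n_{\max}$ bounds the numbers in $G$ and $H$. There are at most $(n_{\max}+2)^m$ vectors of counter values, and appending a label of $S$ to a sequence moves from one vector to another. A support exists iff a vector meeting all the bounds is reachable from the zero vector. The whole computation is thus polynomial in the input length, $L$ and $(n_{\max}+2)^m$. □

### 5.2 Hardness and the Main Theorem

The lower bound is the classical argument of Fischer and Ladner (1979), which we include to keep the proof complete.

**Lemma 7** *Concept satisfiability, TBox satisfiability and logical implication are EXPTIME-hard, even if $\exists$ and $\forall$ are the only number restrictions.*

**Proof** Every language in EXPTIME is accepted by an alternating one-tape Turing machine that uses polynomial space (Chandra, Kozen, & Stockmeyer, 1981). By adding a clock we make all computations finite. A configuration with a universal (existential) state is accepting iff all (some) of its successors are.

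Fix an input, on which the machine stays within cells $1,\ldots,k$. Let the atomic concept $Q_{i,q}$ say that the head is on cell $i$ in state $q$, and let $T_{i,c}$ say that cell $i$ holds $c$. Let $\delta(q,c)$ be the set of moves $(q',c',e)$, where $e$ is the displacement of the head. For all states $q$, symbols $c$ and cells $i,j$, the TBox $\mathcal K$ contains

$$Q_{i,q}\sqcap T_{i,c}\sqsubseteq E_{i,q,c},\qquad\qquad Q_{i,q}\sqcap T_{j,c}\sqsubseteq\forall R.T_{j,c}\quad(j\neq i).$$

Here $E_{i,q,c}$ is the conjunction, if $q$ is universal, or the disjunction, if $q$ is existential, of the concepts $\exists R.(Q_{i+e,q'}\sqcap T_{i,c'})$ for $(q',c',e)\in\delta(q,c)$.

Describe a configuration by the conjunction of the atomic concepts true of it, and let $C_0$ describe the initial one. If the description of a reachable configuration has an instance in a model of $\mathcal K$, then that configuration is accepting, by induction on the length of the longest computation from it. Conversely, if the input is accepted, the reachable accepting configurations, with $R$ as the successor relation, form a model of $\mathcal K$ in which $C_0$ has an instance.

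So the input is accepted iff $\mathcal K\not\models C_0\sqsubseteq\bot$. This settles implication, since EXPTIME is closed under complement. The same condition is equivalent to the satisfiability of $\mathcal K\cup\{\top\sqsubseteq\exists R'.C_0\}$, with $R'$ a new role. It is also equivalent to the satisfiability of $C_0\sqcap\nu X.(C_{\mathcal K}\sqcap\forall R.X)$. Indeed, in a model of $\mathcal K$ this fixpoint is the whole domain. In any interpretation it is closed under $R$-successors, so restricting to it preserves the fixpoint-free concepts $C_{\mathcal K}$ and $C_0$. □

We have reached the theorem of De Giacomo and Lenzerini.

**Theorem 8** *In $\mu\mathcal{ALCQ}$, concept satisfiability, TBox satisfiability and logical implication are each EXPTIME-complete, whether numbers are coded in unary or in binary.*

**Proof** Membership follows from Section 2.2 and Theorem 6, and hardness from Lemma 7. □

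## 6. Discussion and Conclusion

Theorem 8 itself is not new. De Giacomo and Lenzerini (1997) obtained it for unary numbers by a translation into the deterministic modal mu-calculus. The translation is brief, but the complexity of its target rests on tree models, on the determinization of Büchi automata (Safra, 1988), and on an emptiness test for tree automata (Emerson & Jutla, 1988). Binary numbers were handled by Kupferman, Sattler, and Vardi (2002) with graded automata, a method extended by Bonatti, Lutz, Murano, and Vardi (2008).

The simplest earlier proof that we know for the logic with counting is that of Hausmann and Schröder (2024), which covers many other logics as well. It uses a model checking game, a tracking automaton and its co-determinization, tableaux, and a satisfiability game solved by a nested fixpoint computation. In our proof, Section 3 does the job of the model checking game and the model construction. Section 4 and a deletion loop replace the rest, including the determinization theorem, which that proof takes as given. TBoxes and unguarded variables need no separate treatment. The price is a running time with a larger polynomial in the exponent, and we do not propose the algorithm for practical use.

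Three lines of work on the mu-calculus without counting are closest in method. Kozen (1988) proves the finite model property by annotating a model with ordinals and retaining finitely many annotations. He finds them by a well-quasi-order argument, which does not give an exponential bound. Section 4 can be read as a quantitative version of his selection.

Kupferman and Vardi (2005) also decide satisfiability by means of exponentially bounded ranks. Their algorithm avoids determinization, but their proof of the bound relies on it.

The tableaux of Jungteerapanich (2009) and Stirling (2013), for guarded formulae, attach sequences of names to formulae and control them by thinning and reset rules akin to Safra's construction. Stirling's soundness proof assigns ordinals to an ordered list of names and minimizes them lexicographically, and it is the nearest precedent we know for Lemma 4. Here the ordinals are taken from a given model and the minimization selects the representatives, so no names, rules or success condition on branches are needed.

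Several other ingredients are borrowed. A list in which surviving entries move towards the front is the latest appearance record of Gurevich and Harrington (1982), and it underlies the dynamic names of Piterman (2007). States consisting of two orders on one set occur in the determinization of Fogarty, Kupferman, Vardi, and Wilke (2015). Making choices by least signature goes back to Streett and Emerson (1989) and Emerson and Jutla (1991). Conditions (L3) and (L4) are those of a parity progress measure (Jurdziński, 2000). The elimination loop is due to Pratt (1979), and counters are a familiar way of handling binary numbers (Tobies, 2001). What we believe to be new is the combination of rounding and exchange, and the direct bound on ranks that it yields.

We close with two directions for further work. First, Section 4 uses only the fact that a support remains a support when more of the comparisons $\kappa_j(D)\leq a$ become true. This suggests applying it to other monotonic constraints on successors. Second, the argument does not cover inverse roles, because (1) preserves comparisons in one direction only. That extension is known to be in EXPTIME by two-way automata (Bonatti et al., 2008), and we do not know whether it has an equally short proof.
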